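# Stability of Two-view Embeddings: A Sharp Threshold at Correlation 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the two-view embedding theorem of Johnson and Zhang is stable. That theorem says that features which predict a second view perfectly lose nothing about the label, provided that the views are linked by hidden states of full rank. We allow arbitrary features, with excess log loss $\epsilon$ on the second view. If the smallest canonical correlation $\sigma$ between the hidden state and the predicted view exceeds $1/2$, the label posterior is preserved up to $\sqrt{\epsilon/2}/(2\sigma-1)$ in total variation. The constant is optimal and does not depend on the numbers of states, labels or words. A similar bound holds when both views are embedded. At and below $\sigma=1/2$ no such guarantee exists, and the two-view statement fails even for a binary label. We also find the worst-case information loss when the rank condition is dropped.

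## 1 Introduction

A two-view embedding (*tv-embedding*) is a representation of one part of the data, such as a text region, that keeps everything needed to predict another part, such as its context. It can be trained without labels. Johnson and Zhang [1], extending Ando and Zhang [2], proved that it also keeps everything needed to predict the label when the views and the label interact only through hidden concepts and a rank condition holds.

A trained embedding is never exact, and the number of concepts in text may be enormous. This raises two questions. Q1. How much does an imperfect embedding lose about the label? Q2. Can this loss be bounded independently of the number of concepts?

We show that the answer to Q2 is decided by the smallest canonical correlation $\sigma$ between the concept and the predicted view. The rank condition of [1] only gives $\sigma>0$. For $\sigma>1/2$, any embedding $f_1$ with excess log loss $\epsilon$ satisfies
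$$
\mathbb E\,\mathrm{TV}\big(P(Y|X_1),\,P(Y|f_1(X_1))\big)\le \frac{\sqrt{\epsilon/2}}{2\sigma-1},
$$
and the constant cannot be lowered. For $\sigma<1/2$, a power of the number of concepts must appear. The threshold is crossed whenever the context consists of enough conditionally independent pieces, and the number of pieces needed does not depend on the number of concepts.

### 1.1 Preliminary: exact tv-embeddings [1]

Let $X_1,X_2$ be the views and $Y\in\mathcal Y$ the label. All variables take finitely many values, each with positive probability. Logarithms are natural, and $\mathrm{TV}$ is half the $\ell_1$ distance.

**Assumption 1.** (a) $X_1$, $X_2$ and $Y$ are conditionally independent given a hidden state $h\in\mathcal H$. (b) The matrix $[P(X_1,X_2)]$ has rank $|\mathcal H|$.

Write $Z_i=f_i(X_i)$. The map $f_1$ is a tv-embedding if $P(X_2|X_1)$ depends on $X_1$ only through $Z_1$, and likewise for $f_2$. Theorem 1 of [1] states that, for tv-embeddings under Assumption 1, $P(Y|X_1)$ depends only on $Z_1$ and $P(Y|X_1,X_2)$ only on $(Z_1,Z_2)$.

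## 2 Label prediction with approximate tv-embeddings

From now on $f_1,f_2$ are arbitrary functions.

**Definition 1.** The *excess losses* are $\epsilon_1=I(X_1;X_2|Z_1)$ and $\epsilon_2=I(X_1;X_2|Z_2)$. The *label errors* are
$$
\tau_1=\min_{q_1}\mathbb E\,\mathrm{TV}\big(P(Y|X_1),q_1(Z_1)\big),\qquad
\tau_{12}=\min_{q}\mathbb E\,\mathrm{TV}\big(P(Y|X_1,X_2),q(Z_1,Z_2)\big),
$$
where $q_1,q$ return distributions on $\mathcal Y$. The *correlation* of view $i$ is
$$
\sigma_i=\min\big\{\|\mathbb E[g(h)|X_i]\|_{L^2}:\ \|g(h)\|_{L^2}=1\big\}.
$$

Thus $\epsilon_1$ is the log loss incurred by predicting $X_2$ from $Z_1$ instead of $X_1$, and it vanishes exactly for tv-embeddings. Passing to the embeddings raises the Bayes classification error by at most twice the label error.

The number $\sigma_i$ is the $|\mathcal H|$-th singular value of $\mathbf A_i=[P(x_i,h)/\sqrt{P(x_i)P(h)}]$, a matrix of norm one. Let $\sigma_{12}$ be the $|\mathcal H|$-th singular value of $\mathbf A_1\mathbf A_2^\top=[P(x_1,x_2)/\sqrt{P(x_1)P(x_2)}]$. Then
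$$
\sigma_1\sigma_2\le\sigma_{12}\le\min(\sigma_1,\sigma_2).
$$
So Assumption 1(b) means $\sigma_1,\sigma_2>0$. In the bounds below, each $\sigma_i$ may be replaced by $\sigma_{12}$, which is determined by unlabeled data.

**Theorem 1.** Let
$$
\kappa(\sigma,n)=\min\Big\{\frac1{(2\sigma-1)_+},\ \frac{\sqrt n}{\sigma}\Big\},
$$
with $1/0=\infty$. Under Assumption 1, for all $f_1,f_2$,
$$
\tau_1\le\kappa\big(\sigma_2,\min(|\mathcal Y|,|\mathcal H|)\big)\sqrt{\epsilon_1/2},\qquad
\tau_{12}\le\kappa(\sigma_2,|\mathcal H|)\sqrt{2\epsilon_1}+\kappa(\sigma_1,|\mathcal H|)\sqrt{2\epsilon_2}.
$$
These bounds hold with $q_1=P(Y|Z_1)$ and $q=P(Y|Z_1,Z_2)$.

Setting $\epsilon_1=\epsilon_2=0$ recovers both claims of [1]. The term $\sqrt n/\sigma$ comes from the usual left-inverse argument. The main contribution is the term $1/(2\sigma-1)$.

The excess loss is the sufficiency measure of Oko et al. [3] and Lin and Mei [4], who bound it for contrastive training. Their classification guarantees require that the label be independent of one view given the other [3], or contain an additive augmentation error [4]. Tosh et al. [5] incur an additive error unless the views are redundant for the label. Assumption 1 implies none of these properties. In hidden-state models, Lee et al. [6] and Luo et al. [7] control approximate minimizers through the norm of a pseudo-inverse, the latter using an $\ell_1$ condition number (see also [8]). We compare with this approach in Section 3.

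The value $1/2$ has a precedent in harmonic analysis. Nikolski [9] asked when a measure of norm one on an abelian group, with Fourier transform at least $\delta$ in modulus, has an inverse of controlled norm. He proved this for $\delta>1/\sqrt2$ and disproved it for $\delta\le1/2$, and the expression $1/(2\delta-1)$ occurs in his work. Ohrysko [10] recently showed that the threshold is $1/2$. Those results concern convolution operators, whereas $\mathbf A_i$ is rectangular and has no symmetry.

The proof of Theorem 1 has two steps.

1. *Matrix inequality*: a nonnegative matrix with singular values in $[\sigma,1]$ is bounded below by $2\sigma-1$ on vectors whose entries lie in $\ell_1$.
2. *Transfer to labels*: apply this to the part of $P(X_1|h)$ that the embedding discards.

### 2.1 A matrix inequality for $\ell_1$-valued vectors

For a probability vector $b$ with positive entries and a nonempty index set $S$, write $s=\sum_{i\in S}b_i$ and $\langle c\rangle_S=s^{-1}\sum_{i\in S}b_ic_i$. The following lemma is proved in Appendix A.

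**Lemma 1.** Suppose that all $b_i\le1/2$, and let $Q=\sum_ib_i^2$. There is a vector $a$ with $\sum_ib_ia_i=Q$ such that, for every nonempty $S$ and every $j\notin S$,
$$
\Sigma(S,j):=1+2Q-s-\langle b\rangle_S-\langle a\rangle_S-a_j\ge0 .
$$

We use the classical level-set map from $\ell_1$ to Hilbert space. For a finite set $\Omega$ and $\mathbf u\in\mathbb R^\Omega$, define $\chi(\mathbf u)\in L^2(\Omega\times(0,\infty))$ by
$$
\chi(\mathbf u)(\omega,\lambda)=\operatorname{sgn}(\mathbf u(\omega))\,\mathbf 1[\,|\mathbf u(\omega)|>\lambda\,].
$$
Then $\|\chi(\mathbf u)\|^2=\|\mathbf u\|_1$.

**Lemma 2.** If $\|\mathbf u_i\|_1=1$ and $b_i\ge0$ for $i=1,\dots,n$, then
$$
\sum_ib_i^2+\Big\|\sum_ib_i\chi(\mathbf u_i)\Big\|^2\le\frac12\Big(\sum_ib_i+\Big\|\sum_ib_i\mathbf u_i\Big\|_1\Big)^2 .
$$

*Proof.* First suppose that $\sum_ib_i\mathbf u_i=0$. We may assume $b_i>0$ and $\sum_i b_i=1$. The triangle inequality gives $b_i\le1-b_i$, so Lemma 1 applies. Put $c_i=\frac12+Q-b_i-a_i$. Then
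$$
\sum_ib_ic_i=\tfrac12-Q,\qquad \langle c\rangle_S+c_j\ge s-b_j\quad(j\notin S).\tag{1}
$$
Taking $S$ to be a singleton shows that $c_i+c_j\ge|b_i-b_j|\ge0$ for $i\ne j$.

Fix a coordinate $\omega$ and let $z_i=\mathbf u_i(\omega)$. For a level $\lambda>0$, let $S=\{i:z_i>\lambda\}$ and $T=\{i:z_i<-\lambda\}$ have $b$-masses $s$ and $t$. Put $D=s-t$ and $C=\sum_{i\in S\cup T}b_ic_i$. Then $\int D\,d\lambda=0$. We claim that
$$
\int D^2\,d\lambda\le\int C\,d\lambda=\sum_ib_ic_i|z_i| .\tag{2}
$$

At a level with $D=0$ we have $C\ge0$, because $c_i+c_j\ge0$. Next take levels $\lambda<\lambda'$ at which $D$ has opposite signs, and mark the quantities at $\lambda'$ by primes. By symmetry assume $D>0>D'$. Note that $S'\subseteq S$ and $T'\subseteq T$. The weights
$$
b_j\big(\mathbf 1[j\in T]/D+\mathbf 1[j\in T']/|D'|\big)
$$
are supported on $T$ and have total mass $s/D+s'/|D'|$. Let $\bar c$ be the mean of $c$ under these weights. By (1), $\langle c\rangle_S+\bar c\ge s-t=D$. Hence
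$$
\frac C{|D|}+\frac{C'}{|D'|}=\frac sD\big(\langle c\rangle_S+\bar c\big)+\frac1{|D'|}\sum_{i\in S'}b_i(c_i+\bar c)\ \ge\ s\ \ge\ |D|+|D'| .
$$
Multiply by $|DD'|$ and integrate over all pairs consisting of one level with $D>0$ and one with $D<0$. Since the positive and negative parts of $D$ have equal integrals, (2) follows. Summing (2) over $\omega$ gives
$$
\Big\|\sum_ib_i\chi(\mathbf u_i)\Big\|^2\le\sum_ib_ic_i=\tfrac12-Q,
$$
as required.

In general, let $\bar{\mathbf u}=\sum_ib_i\mathbf u_i$ and $b_0=\|\bar{\mathbf u}\|_1>0$. Replace $\Omega$ by $N$ copies of itself and divide all values by $N$. This changes neither side of the inequality. Add $N$ unit vectors, each of weight $b_0/N$, where the $l$-th equals $-\bar{\mathbf u}/b_0$ on the $l$-th copy and zero elsewhere. The enlarged family has weighted sum zero and total weight $\sum_ib_i+b_0$. The new vectors have orthonormal images under $\chi$, so they move the Hilbert-space sum by $b_0/\sqrt N$. Apply the first case and let $N\to\infty$. ∎

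**Proposition 1.** Let $\mathbf A$ be a matrix with nonnegative entries such that $\sigma\|g\|_2\le\|\mathbf Ag\|_2\le\|g\|_2$ for all $g$. Then for all $\mathbf u_h\in\mathbb R^\Omega$,
$$
\Big(\sum_w\Big\|\sum_h\mathbf A_{wh}\mathbf u_h\Big\|_1^2\Big)^{1/2}\ \ge\ (2\sigma-1)\Big(\sum_h\|\mathbf u_h\|_1^2\Big)^{1/2}.
$$

*Proof.* Let $n_h=\|\mathbf u_h\|_1$ and let $\mathbf e_h$ be orthonormal vectors. Put
$$
\phi_h=\frac{n_h}{\sqrt2}\big(\mathbf e_h\oplus\chi(\mathbf u_h/n_h)\big),
$$
with $\phi_h=0$ if $n_h=0$. Then $\|\phi_h\|=n_h$. Lemma 2 with $b_h=\mathbf A_{wh}n_h$ gives, for each row $w$,
$$
\Big\|\sum_h\mathbf A_{wh}\phi_h\Big\|\le\frac12(\mathbf An)_w+\frac12\Big\|\sum_h\mathbf A_{wh}\mathbf u_h\Big\|_1 .
$$
Take $\ell_2$ norms over $w$. The left side is at least $\sigma\|n\|_2$, as one sees by expanding the $\phi_h$ in an orthonormal basis. On the right, $\|\mathbf An\|_2\le\|n\|_2$. Rearranging proves the claim. ∎

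### 2.2 Transfer to labels: proof of Theorem 1

Let $\tilde P(x_i|h)=P(f_i(x_i)|h)\,P(x_i|f_i(x_i))$. This is the law obtained by redrawing $X_i$ given $Z_i$. Define
$$
\delta_i=\sum_hP(h)\,\mathrm{TV}\big(P(X_i|h),\tilde P(X_i|h)\big)=\mathbb E\,\mathrm{TV}\big(P(h|X_i),P(h|Z_i)\big).
$$
Take $\mathbf A=\mathbf A_2$ and $\mathbf u_h(x_1)=\sqrt{P(h)}\,\big(P(x_1|h)-\tilde P(x_1|h)\big)$. By conditional independence, $\mathbf v_{x_2}=\sum_h\mathbf A_{x_2h}\mathbf u_h$ is given by
$$
\mathbf v_{x_2}(x_1)=\sqrt{P(x_2)}\,\big(P(x_1|x_2)-P(f_1(x_1)|x_2)P(x_1|f_1(x_1))\big).
$$
Pinsker's inequality, applied for each $x_2$, gives $\sum_{x_2}\|\mathbf v_{x_2}\|_1^2\le2\epsilon_1$. If $\sigma_2>1/2$, Cauchy–Schwarz and Proposition 1 yield
$$
2\delta_1=\sum_h\sqrt{P(h)}\,\|\mathbf u_h\|_1\le\Big(\sum_h\|\mathbf u_h\|_1^2\Big)^{1/2}\le\frac{\sqrt{2\epsilon_1}}{2\sigma_2-1}.
$$

For any $\sigma_2>0$, the vector $\alpha_y=(\sqrt{P(h)}P(y|h))_h$ has norm at most $\sqrt{P(y)}$. It therefore equals $\mathbf A^\top\beta_y$ for some $\beta_y$ with $\|\beta_y\|_2\le\sqrt{P(y)}/\sigma_2$. Hence
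$$
2\,\mathbb E\,\mathrm{TV}\big(P(Y|X_1),P(Y|Z_1)\big)=\sum_y\Big\|\sum_{x_2}\beta_y(x_2)\mathbf v_{x_2}\Big\|_1\le\frac{\sqrt{|\mathcal Y|}}{\sigma_2}\sqrt{2\epsilon_1}.
$$
This also applies to $Y=h$, so
$$
\delta_1\le\kappa(\sigma_2,|\mathcal H|)\sqrt{\epsilon_1/2}.\tag{3}
$$
Since $Y$ is generated from $h$, the error of $P(Y|Z_1)$ is at most $\delta_1$. This proves the first bound.

For the second, let $\tilde P=P(h)P(y|h)\tilde P(x_1|h)\tilde P(x_2|h)$. Then $\mathrm{TV}(P,\tilde P)\le\delta_1+\delta_2$, and $\tilde P(x_1,x_2,y)=\tilde P(x_1,x_2)P(y|z_1,z_2)$. Replacing the marginal $\tilde P(x_1,x_2)$ by $P(x_1,x_2)$ costs at most another $\delta_1+\delta_2$. Thus the error of $P(Y|Z_1,Z_2)$ is at most $2(\delta_1+\delta_2)$. Now use (3) and its counterpart for the other view. ∎

The guarantee carries over to log loss, with no lower bound on label probabilities. Let $\mathrm H_b$ denote binary entropy.

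**Corollary 1.** Under Assumption 1, let $\delta$ be the smaller of $1/2$ and the right side of (3). Then
$$
I(Y;X_1|Z_1)\le I(h;X_1|Z_1)\le\big(\epsilon_1+\mathrm H_b(\delta)\big)/\sigma_2^2 .
$$
Moreover, $I(Y;X_1,X_2|Z_1,Z_2)$ is at most the sum of this bound and its counterpart for the other view.

*Proof.* Draw $\hat h$ from $P(h|X_2)$. For every state, $P(\hat h=h|h)=(\mathbf A_2^\top\mathbf A_2)_{hh}\ge\sigma_2^2$. So the channel from $h$ to $\hat h$ can be realized with an independent coin $J$ of bias $\sigma_2^2$ such that $\hat h=h$ when $J=1$. Consequently
$$
\sigma_2^2\,I(h;X_1|Z_1)\le I(\hat h,J;X_1|Z_1)\le\epsilon_1+I(J;X_1|\hat h,Z_1).
$$
The last term is the change in the entropy of $J$ given $(X_1,\hat h)$ when $X_1$ is redrawn given $Z_1$. The conditional entropy of a bit changes by at most $\mathrm H_b(\delta)$ when the joint law moves by at most $\delta\le1/2$ in total variation [11], and never by more than $\log2$. This proves the first claim. The chain rule and Assumption 1(a) give
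$$
I(Y;X_1,X_2|Z_1,Z_2)\le I(h,Z_2;X_1|Z_1)+I(h,X_1;X_2|Z_2)=I(h;X_1|Z_1)+I(h;X_2|Z_2),\tag{4}
$$
which proves the second. ∎

A weakly correlated context can be brought above the threshold by enlarging it.

**Proposition 2.** Let $X_2=(W_1,\dots,W_m)$, where the $W_l$ are independent given $h$ and each has correlation at least $\sigma>0$. Then $\sigma_2^{-2}\le1+(\sigma^{-2}-1)/m$. In particular, $\sigma_2>1/2$ once $m>(\sigma^{-2}-1)/3$.

*Proof.* Given $g$ of unit $L^2$ norm, choose $g_l(W_l)$ with $\mathbb E[g_l|h]=g(h)$ and $\|g_l\|\le1/\sigma$. By conditional independence, their average $\bar g$ satisfies $\|\bar g\|^2\le1+(\sigma^{-2}-1)/m$. Finally, $1=\mathbb E[g\bar g]\le\|\mathbb E[g|X_2]\|\,\|\bar g\|$. ∎

## 3 Lower bounds

**Theorem 2.** In each of the following cases there are models satisfying Assumption 1, with $\epsilon_2=0$. The bounds on $\tau_1$ are for $Y=h$, and those on $\tau_{12}$ are for a binary label.

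1. For $1/2<\sigma<1$ and any $\eta\in(0,1)$: $\sigma_2\ge\sigma$, $\epsilon_1>0$, and
$$
\tau_1\ge(1-\eta)\frac{\sqrt{\epsilon_1/2}}{2\sigma-1},\qquad\tau_{12}\ge(1-\eta)(1-\sigma)\frac{\sqrt{\epsilon_1/2}}{2\sigma-1}.
$$
2. For any $\eta>0$: $\sigma_1,\sigma_2\ge1/2$ and $\epsilon_1\le\eta$, but $\tau_1\ge3/8$ and $\tau_{12}\ge1/6$.
3. For $0<\sigma<1/2$ and arbitrarily large $|\mathcal H|$: $\sigma_{12}\ge\sigma$ and $\epsilon_1\le|\mathcal H|^{-\gamma}$, but $\tau_1,\tau_{12}\ge c$. Here $c,\gamma>0$ depend only on $\sigma$.

*Proof.* The noise will be a point mass plus a diffuse measure, a pattern familiar from the inversion problem of [9].

**Model.** Let $G$ be a finite group and $\mu$ the uniform law on a symmetric generating set. Let $\beta=p\mathbf 1_{\mathrm{id}}+(1-p)\mu*\mu$, where $\mathbf 1_g$ is the point mass at $g$. Fix $t\in(0,1]$ and a real function $\nu$ on $G$ with $\|\nu\|_1=1$ and $\sum\nu=0$.

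Draw independently $Z$ uniform on $G$, $U\sim|\nu|$ and $N\sim\beta$. Draw a sign $\Xi$ with conditional mean $t\operatorname{sgn}\nu(U)$. Set
$$
h=ZU,\qquad X_1=(Z,\Xi),\qquad X_2=hN,\qquad f_1(X_1)=Z,\qquad f_2(X_2)=X_2 .
$$
The state $h$ is uniform, and convolution by $\mu*\mu$ is positive semidefinite, so $\sigma_2\ge p$.

Let $r=(\nu*\beta)/(|\nu|*\beta)$, evaluated at $UN$. Then $\mathbb E[\Xi|Z]=0$ and $\mathbb E[\Xi|Z,X_2]=tr$. From $\log2-\mathrm H_b(\frac{1+z}2)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}$ we get
$$
\epsilon_1\le\tfrac12t^2(1+t^2)\,\mathbb Er^2,\qquad \mathbb Er^2\le\mathbb E|r|=\|\nu*\beta\|_1 .\tag{5}
$$

**Label errors.** The laws $P(h|Z,\Xi=\pm1)$ are at distance $t$, so $\tau_1\ge t/2$ for $Y=h$. For a label $Y=y(h)\in\{\pm1\}$, testing any decoder against the function $\Xi Y\operatorname{sgn}\mathbb E[\Xi Y|Z,X_2]$ gives
$$
2\tau_{12}\ge\mathbb E\big|\mathbb E[\Xi Y|Z,X_2]\big|-t\,\mathbb E|r| .
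$$
Choose the values $y(h)$ as independent random signs. By Jensen's inequality, keeping only the summand $h=X_2$, the first term has mean at least $tP(h=X_2)\ge tp$. So some binary label has
$$
\tau_{12}\ge\tfrac t2\,(p-\mathbb E|r|).\tag{6}
$$

**Rank condition.** Independently with probability $\theta\in(0,1)$, replace $X_1$ by a new symbol that reveals $h$, and let $f_1$ keep this symbol. This multiplies $\epsilon_1,\tau_1,\tau_{12}$ by $1-\theta$. It also gives $\sigma_1\ge\sqrt\theta$ and $\sigma_{12}\ge p\sqrt\theta$, so Assumption 1 holds.

**Cases 1 and 2.** Let $G=\mathbb Z_2^d$ with its standard generators, and let $\pi_j$ be uniform on the vectors of weight $2j$. Take $\nu=\frac1{2n}\sum_{j=0}^{2n-1}(-1)^j\pi_j$. The law $\pi_j*\mu*\mu$ is a mixture of the $\pi_l$, and its weight on $\pi_{j+1}$ tends to one as $d\to\infty$. Hence, for $p\ge1/2$, $|r|\to2p-1$ on the layers $1\le j\le2n-1$. The total probability of these layers tends to $1-\frac1{2n}$. Letting $d\to\infty$ and then $n\to\infty$, we get $|r|\to2p-1$ in probability. Case 1 follows from (5) and (6) with $p=\sigma$ and $t,\theta$ small. Case 2 follows with $p=1/2$, $t=1$ and $\theta=1/4$.

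**Case 3.** Fix $p\in(\sigma,1/2)$, $t=1$ and $\theta=(\sigma/p)^2$. Let $\zeta=\sqrt{p/(1-p)}$ and choose $\lambda\in(\zeta,1)$. For every prime $\ell\equiv1\pmod4$ there are arbitrarily large $(\ell+1)$-regular Cayley graphs of girth at least $\frac23\log_\ell|G|$ [12]. Fix $\ell$ with $(\ell+1)\zeta\lambda+1\le\ell\lambda^2$. Define
$$
\psi_0=1,\qquad\psi_1=\mathrm i\zeta,\qquad\ell\psi_{k+1}=\mathrm i\zeta(\ell+1)\psi_k-\psi_{k-1}.
$$
By induction, $|\psi_k|\le\lambda^k$. Put $\psi(g)=\psi_{|g|}$, where $|g|$ is the word length.

The ball of some radius $R\ge\frac13\log_\ell|G|-2$ is a tree. So $\psi*\mu=\mathrm i\zeta\psi$ within radius $R-1$, and $\psi*\beta=0$ within radius $R-2$. It follows that $\|\psi*\beta\|_\infty\le\lambda^{R-3}$.

Let $\nu_0$ solve $\nu_0*\beta=\mathbf 1_{\mathrm{id}}-\mathbf 1_g$ for a generator $g$. Then $\sum\nu_0=0$, and by symmetry of $\beta$,
$$
1\le|1-\mathrm i\zeta|=\Big|\sum\nu_0\cdot(\psi*\beta)\Big|\le\lambda^{R-3}\|\nu_0\|_1 .
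$$
For $\nu=\nu_0/\|\nu_0\|_1$ we obtain $\mathbb E|r|\le2\lambda^{R-3}$. This is at most $|G|^{-\gamma}$ for some $\gamma>0$ and all large $G$ in the family. Now apply (5) and (6). ∎

**Comparison with condition-number bounds.** Theorem 1 cannot be obtained by bounding the $\ell_1$ norm of a left inverse of $\mathbf B=[P(X_2|h)]$, the kind of quantity used in [7, 8]. Fix $p\in(1/4,1/2)$ and let $\mathcal H=\{0,\dots,n\}\times\{\pm1\}$. State $(j,s)$ emits $(j,s)$ with probability $p$ and $(j+1,s)$ otherwise, where the two symbols $(n+1,\pm1)$ are identified.

The vector $g(j,s)=s\,(-(1-p)/p)^j$ has $\|\mathbf Bg\|_1=2p$. So every left inverse of $\mathbf B$ has $\ell_1$ operator norm exponential in $|\mathcal H|$. Now take $P(j,s)\propto M^j$. As $M\to\infty$, the rows of $\mathbf A_2$ indexed by $\mathcal H$ tend to $\sqrt p$ times the identity. Since $\sqrt p>1/2$, the constant in Theorem 1 stays bounded independently of $n$.

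## 4 Conclusion

Approximate tv-embeddings preserve the label, uniformly over all model sizes, exactly when the correlation is bounded below by a number greater than $1/2$. Above this threshold we found the optimal constant for one view, and its order as $\sigma\downarrow1/2$ for two views. Below the threshold the worst-case constant is polynomial in $|\mathcal H|$ with exponent at most $1/2$; we have not determined the exponent. Appendix B gives the sharp guarantee for exact embeddings when the rank condition fails altogether.

## Appendix A. Proof of Lemma 1

Order the weights so that $b_1\ge b_2\ge\dots\ge b_n$. Put
$$
v_i=1-2b_i,\quad v=v_1,\quad\Delta=b_1-b_2,\quad\rho=1-b_1-b_2=v+\Delta,
$$
$$
e=b_1-Q=b_2\Delta+\sum_{i\ge3}b_i(b_1-b_i).
$$
Since $2\rho=v+v_2$, we have $b_1+b_2-2Q\ge b_1v+b_2v_2-2\rho b_2\ge0$. Call $j$ *good* if $\Sigma(S,j)\ge0$ for all nonempty $S\not\ni j$.

**Step 1: two tests.** Let $a\ge0$ and $\sum_ib_ia_i=Q$. Suppose that
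$$
v_ja_j\le v_i(1-a_i)\quad\text{for all }i\ne j.\tag{T0}
$$
We show that $j$ is good if, in addition, one of the following holds:
$$
v_j(a_i-a_j)\ge b_i-b_j\quad\text{for all }i,\tag{T1}
$$
$$
v_ja_j\le vb_j.\tag{T2}
$$

Because $Q\ge s\langle a\rangle_S+b_ja_j$, the quantity $\Sigma(S,j)$ is at least the weighted mean over $i\in S$ of
$$
L_i(s)=1-s-b_i+(2s-1)a_i-v_ja_j .
$$
This is affine in $s\in[b_i,1-b_j]$. Condition (T0) says $L_i(b_i)\ge0$, and (T1) says $L_i(1-b_j)\ge0$. This proves the first test.

Under (T2), $L_i(1/2)=v_i/2-v_ja_j\ge0$, which settles $s\le1/2$. For $s\ge1/2$, use $s\langle a\rangle_S\le Q-b_ja_j$, then $Q\ge s\langle b\rangle_S+b_j^2$, and then $\langle b\rangle_S\le b_1$. This gives
$$
s\,\Sigma(S,j)\ge s(1-s)v+(2s-1)b_j^2-(s-b_j)a_j .
$$
The right side is concave in $s$. At $s=1/2$ it equals $v/4-v_ja_j/2\ge0$. At $s=1-b_j$ it is at least $b_j^2(v_j-v)\ge0$. This proves the second test.

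For $S_0=\{2,\dots,n\}$ we also record the identity
$$
(1-b_1)\,\Sigma(S_0,1)=(1-2Q)b_1-va_1 .\tag{7}
$$

**Step 2: the case $vQ\le(1-2Q)b_1^2$.** Take $a_1=Q/b_1\le1$ and $a_i=0$ otherwise. Every $j\ge2$ satisfies (T0) and (T2). Adding an index $l$ to $S$ raises $s$ by $b_l$ and lowers $\langle b\rangle_S$ by at most $b_l$. So $\Sigma(S,1)\ge\Sigma(S_0,1)$, which is nonnegative by (7).

**Step 3: the remaining case.** Now $v>0$, and hence $n\ge3$. Put
$$
\xi=2e/v,\qquad a_1=(1-2Q)b_1/v=(1+\xi)b_1=Q+e/v,\qquad w=1-a_1 .
$$
Since $b_1a_1<Q\le b_1$, we have $w>0$. For $\omega\in[0,w]$ and $i\ge2$, define
$$
a_i(\omega)=\max\Big\{\frac{v\min(b_i,\omega)}{v_i},\ \ \frac{v\omega}{v_2}-\frac12\log\frac{v_i}{v_2}\Big\}.
$$
These numbers are nonincreasing in $i$, and $a_2(\omega)=v\omega/v_2$. At $\omega=0$, $\sum_ib_ia_i<Q$. At $\omega=w$, the inequality $\sum_ib_ia_i\ge Q$ is equivalent to
$$
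e+\Gamma\ge w\Delta/v_2,\qquad\text{where }\Gamma=\sum_{i\ge3}b_ia_i(w).\tag{8}
$$
We prove (8) in Step 4. By continuity we may then fix $\omega$ with $\sum_ib_ia_i=Q$.

We have $a_1-a_2\ge\Delta/v$. Otherwise $a_i\ge a_2-(b_2-b_i)/v_2>a_1-(b_1-b_i)/v$ for all $i\ge2$, and averaging would give $Q>a_1-e/v=Q$. In particular, $a_2\le Q/(b_1+b_2)\le1/2$.

*Indices $j\ge2$.* If the first term in the maximum defines $a_j$, then (T2) holds and $v_ja_j\le v_2a_2$. If the second does, then for $i\ge2$,
$$
a_i-a_j\ge\tfrac12\log(v_j/v_i)\ge(b_i-b_j)/v_j .
$$
Adding $a_1-a_2\ge\Delta/v_j$ to the case $i=2$ extends this to $i=1$, so (T1) holds. The case $i=2$, together with $a_2\le1/2$, again gives $v_ja_j\le v_2a_2$. In both cases (T0) follows, because $v_2a_2=v\omega\le v(1-a_1)$ and $v_2a_2\le v_i/2\le v_i(1-a_i)$ for $i\ge2$.

*The index $j=1$.* Here
$$
s\,\Sigma(S,1)=\sum_{i\in S}b_i(1+2Q-a_1-b_i-a_i)-s^2 .
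$$
Among fractional sets of mass $s$, this is minimized by filling the indices $2,3,\dots$ in order. The minimum is concave in $s$ while any one index is being filled. So it suffices to check $S=\{2,\dots,k\}$.

For $k=2$, $\Sigma(\{2\},1)\ge\Sigma(\{1\},2)\ge0$. For $k\ge3$, let $s_0=2b_1-\xi(1-b_1)$. Then $\sum_{i\ge2}b_i(b_i+a_i)=(1-b_1)s_0$, and $\Sigma(S_0,1)=0$ by (7). Therefore
$$
\Sigma(S,1)\ge(1-b_1-s)(s-s_0)/s .
$$
With $\Delta'=b_1-b_3\ge\Delta$, we have
$$
e\ge b_2\Delta+\rho\Delta'\ge\min\{\rho,(1-b_1)/2\}\,(\Delta+\Delta').
$$
Both $2(1-b_1)\rho$ and $(1-b_1)^2$ are at least $v$, so $\xi(1-b_1)\ge\Delta+\Delta'$. Thus $s_0\le b_2+b_3\le s$, and the index $1$ is good.

**Step 4: proof of (8).** Suppose that (8) fails. Then $\Delta>0$. Put $x=2\Delta/v$ and $y=(1+v)x/2$, so that
$$
v_2=v(1+x),\qquad\rho=v(1+x/2),\qquad w=\tfrac12\big(1+v-\xi(1-v)\big).
$$
The failure of (8) reads
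$$
\xi v(1+x)+2(1+x)\Gamma<wx .\tag{9}
$$
From $e\ge(1-b_1)\Delta$ we get $\xi\ge y$. From (9) and $\Gamma\ge0$ we get $\xi<y/(v+y)$. Hence $v+y<1$, that is,
$$
x<2(1-v)/(1+v).\tag{10}
$$

*Suppose $v\ge1/4$.* The second term in the maximum gives $a_i(w)\ge(vw-b_2+b_i)/v_2$. Summing, $2(1+x)\Gamma\ge v(2+x)w-\xi+y$. Substituting in (9) gives
$$
v(1+v+y)<\xi\Big(1-v^2-y\,\frac{1+v^2}{1+v}\Big).
$$
Using $\xi<y/(v+y)$ and rearranging,
$$
1-v-3v^2>\frac{v^2(1+v)}y+y\,\frac{1+v+2v^2}{1+v}\ge2v\sqrt{1+v+2v^2}.
$$
The left side is at most $9/16$. The right side is at least $\frac12\sqrt{11/8}>9/16$, a contradiction.

*Suppose $v<1/4$.* The function
$$
\omega\mapsto e+\sum_{i\ge3}b_iv\min(b_i,\omega)/v_i-\omega\Delta/v_2
$$
is concave on $[0,\infty)$, nonnegative at $0$ and negative at $w$. So it is negative at $\bar w=\max(w,\rho)$, where $\min(b_i,\bar w)=b_i$ for all $i\ge3$.

For $i\ge3$ we have $b_i\le(1+v)/4$ and $b_i/v_i\ge4b_i-\frac12$. Hence
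$$
b_1-b_i+vb_i/v_i\ \ge\ m:=\tfrac14-\tfrac v4+v^2\ \ge\ \tfrac{15}{64}.
$$
It follows that $b_2\Delta+\rho m<\bar w\Delta/v_2$. Multiply by $(1+x)/\Delta$. Since $b_2(1+x)=b_1+x(\frac12-\rho)$, and $\rho<2/5$ by (10), we obtain
$$
F:=\frac{2m}x+3m+b_1+\Big(m+\frac1{10}\Big)x<\frac{\bar w}v .\tag{11}
$$
By (10), $x<2$ and $x<4b_1$. Since also $b_1>3/8$, we have $b_1>\frac18+\frac x6$. Therefore
$$
F>\tfrac{15}{16}+\tfrac18+\tfrac x6+\tfrac x3>1+\tfrac x2=\rho/v .
$$
So $\bar w=w$.

Next, $e\ge\rho(b_1-v)$. If $\rho\le b_2$, this follows from $e\ge b_2\Delta+\rho(b_1-\rho)$. If $\rho\ge b_2$, it follows from $e\ge(1-b_1)\Delta=\rho(b_1-v)+v(\rho-b_2)$. Thus $\xi\ge(1-3v)(1+x/2)$, and so
$$
w/v\le1+3b_1-Kx,\qquad K=(1-v)(1-3v)/(4v).
$$
Together with (11), this gives $2m/x+(m+\frac1{10}+K)x<1+2b_1-3m$. By the AM–GM inequality,
$$
8m\big(m+\tfrac1{10}+K\big)<(1+2b_1-3m)^2 .\tag{12}
$$
Put $z=1-4v\in(0,1)$. Then
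$$
m\ge\frac14-\frac z{16},\qquad K=\frac{(3+z)(1+3z)}{16(1-z)}\ge\frac{3+13z}{16}.
$$
The left side of (12) is at least $\frac{15}8(\frac{43}{80}+\frac34z)>1+\frac43z$. The right side is at most $(1+\frac7{16}z)^2\le1+\frac43z$. This contradiction proves (8), and with it the lemma. ∎

## Appendix B. Exact embeddings without the rank condition

The theorem of [1] is also the case $d=0$ of the following result.

**Theorem 3.** Assume only part (a) of Assumption 1, and let $d=|\mathcal H|-\operatorname{rank}[P(X_1,X_2)]$. If $f_1,f_2$ are tv-embeddings, then
$$
I(Y;X_1|Z_1)\le\log(d+1),\qquad I(Y;X_1,X_2|Z_1,Z_2)\le\log\big\lfloor(d+2)^2/4\big\rfloor .
$$
For every $d$, neither bound can be lowered.

*Proof.* Let $V_i\subseteq L^2(P(h))$ be spanned by the functions $h\mapsto P(x_i|h)$. The rank $r$ of $[P(X_1,X_2)]$ is the rank of the inner product on $V_1\times V_2$. So
$$
d_1:=\dim(V_1\cap V_2^\perp)=\dim V_1-r,\qquad d_2:=\dim(V_2\cap V_1^\perp)=\dim V_2-r .
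$$
Since $d_1\le|\mathcal H|-\dim V_2$, we have $d_1+d_2\le d$.

If $f_1(x)=f_1(x')$, then $(P(h|x)-P(h|x'))/P(h)$ lies in $V_1\cap V_2^\perp$. Given $Z_1$, the joint matrix of $(X_1,h)$ therefore has rank at most $d_1+1$. We use the classical fact that mutual information is at most the logarithm of this rank. Indeed, by Jensen's inequality it is at most $\log\sum P(x,h)^2/(P(x)P(h))$, and this sum is the sum of the squared singular values of a matrix of norm one. Hence $I(h;X_i|Z_i)\le\log(d_i+1)$. Both bounds now follow from data processing and (4).

For sharpness, let $d_1+d_2=d$, and let $Y=h=(h_1,h_2)$ be uniform on a $(d_1+1)\times(d_2+1)$ grid. The functions with zero row and column sums form a space of dimension $d_1d_2$. Choose a basis $(g_l)$ of it with $|g_l|\le1$.

Independently for $i=1,2$, let $X_i=h_i$ with probability $1-\eta$. Otherwise let $X_i$ consist of a uniform index $l$ and a sign of mean $g_l(h)$. Take $\eta=0$ if $d_1d_2=0$. The rank is $1+d_1d_2=|\mathcal H|-d$.

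All the symbols $h_i$ induce the same law of the other view, so merging them gives a tv-embedding. The two losses are then at least $(1-\eta)\log(d_1+1)$ and $(1-\eta)^2\log[(d_1+1)(d_2+1)]$. Take $d_1=d$ for the first bound. For the second, take $d_1=\lfloor d/2\rfloor$ and let $\eta\to0$. ∎
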